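# A Short Proof of the Delay and False Isolation Bounds for Recursive Diagnosis of Abrupt Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nikiforov's recursive change detection/isolation rule comes with two asymptotic bounds, one for the mean delay and one for the probability of false isolation, both uniform in the change time. We derive both from a one-step induction and a pathwise inequality. The argument needs no assumption on moment-generating functions and gives a sharper false isolation bound. It also accounts for the conditioning on the absence of a false alarm, which the original proof leaves unjustified.

**Index Terms**—CUSUM, false isolation, Kullback–Leibler information, sequential change diagnosis, Ville's inequality.

## I. INTRODUCTION

The subject of this correspondence is the recursive *change diagnosis* rule of Nikiforov [1], now called the vector CUSUM. Theorems 1 and 2 of [1] bound its mean delay and its probability of false isolation for every change time. Warner and Fellouris [2], [3] pointed out that the proof of the second theorem implicitly assumes a tail bound for the CUSUM statistics *conditioned on no false alarm*. They obtained false isolation control for a restricted family of change times [2]. For the related min-CUSUM rule, they verified the tail bound when the channels are independent and only one can fail [3]. We know of no earlier complete proof in the generality of [1].

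We prove both theorems in that generality, and the proof is simpler in three respects. First, the delay is bounded by one calculation, whatever the mutual geometry of the hypotheses. Second, the false isolation bound comes from a maximal inequality and a geometric series, with no run length functions, overshoot estimates, or appeal to the delay theorem. Third, the conditioning is handled by a short induction. The only martingale result used is Ville's inequality.

Section II fixes the model and the performance indexes. Section III recalls the rule, compares the argument with earlier ones, and states the theorems. The proofs are in Appendixes I–III.

## II. PROBLEM STATEMENT

### A. Model

Let $P_0,\dots,P_{K-1}$, $K\ge2$, be distributions with densities $p_0,\dots,p_{K-1}$ relative to a measure $\mu$. Under $\mathbf P_{t_0}^l$, where $t_0\ge1$ and $1\le l\le K-1$, the observations $X_1,X_2,\dots$ are independent, with law $P_0$ before time $t_0$ and law $P_l$ from $t_0$ on. We write $\mathbf P_l$ and $E_l$ when all observations have law $P_l$, $0\le l\le K-1$. Put

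$$Z_t(l,j)=\log\frac{p_l(X_t)}{p_j(X_t)},\qquad \rho_{l,j}=E_lZ_1(l,j).$$

Our only assumption on the model is

$$0<\rho_{l,j}<\infty,\qquad 0\le l\ne j\le K-1. \tag{1}$$

The distributions are then distinct and mutually absolutely continuous. Hence

$$E_le^{Z_1(j,l)}=1,\qquad r:=\max_{1\le j\le K-1}\int\sqrt{p_0p_j}\,d\mu<1, \tag{2}$$

where the second relation follows from the Cauchy–Schwarz inequality.

### B. Performance Indexes

For a rule with alarm time $N$ and final decision $\nu$, define

$$\bar\tau_l=\sup_{t_0\ge1}E_{t_0}^l(N-t_0+1\mid N\ge t_0),\qquad \beta_{t_0}(j,l)=\mathbf P_{t_0}^l(\nu=j\mid N\ge t_0),$$

where $1\le j\ne l\le K-1$. The worst cases are $\bar\tau=\max_l\bar\tau_l$ and $\beta=\max_{j\ne l}\sup_{t_0}\beta_{t_0}(j,l)$.

## III. RECURSIVE ALGORITHM AND ITS STATISTICAL PROPERTIES

### A. Recursive Algorithm

The rule of [1] uses the CUSUM statistics

$$g_t(j)=\bigl(g_{t-1}(j)+Z_t(j,0)\bigr)^+,\qquad g_0(j)=0,\qquad 0\le j\le K-1. \tag{3}$$

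In particular, $g_t(0)\equiv0$. Given thresholds $h_d\ge h_i>0$, set $h_{l,0}=h_d$ and $h_{l,j}=h_i$ for $j\ge1$. For $1\le l\le K-1$, let

$$N_r^l=\inf\{t\ge1:\ g_t(l)-g_t(j)\ge h_{l,j}\ \text{ for all } 0\le j\le K-1,\ j\ne l\}. \tag{4}$$

The alarm time is $N_r=\min_lN_r^l$, and the decision $\nu_r$ is the minimizing index. Write

$$D_l=\max\left(\frac{h_d}{\rho_{l,0}},\ \frac{h_i}{\min_{j\ne0,l}\rho_{l,j}}\right),$$

omitting the second entry if $K=2$. Then $\max_lD_l=\max(h_d/\rho_d^*,\,h_i/\rho_i^*)$, where $\rho_d^*=\min_{l\ge1}\rho_{l,0}$ and $\rho_i^*=\min_{l,j\ge1,\,l\ne j}\rho_{l,j}$.

### B. Discussion

A proof must control the statistics at the change time and then follow them afterwards.

*Before the change.* The classical inequality $\mathbf P_0(g_t(j)\ge x)\le e^{-x}$ is unconditional, whereas both performance indexes are conditioned on $N_r\ge t_0$. In [1, (23) and (31)], the unconditional law is used in place of the conditional one. The inequality implicitly needed is

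$$\mathbf P_0(g_t(j)\ge x\mid N_r>t)\le e^{-x}. \tag{5}$$

Its min-CUSUM version is condition (40) of [3], whose general validity is left open there. Section III-D shows that (5) can fail.

Our remedy is to replace $e^{-x}$ by $e^{-sx}$, with $s$ slightly below one. A CUSUM step then improves the tail bound by a factor $q<1$. The same bound shows that the rule survives the step with probability at least $q$, so the improvement pays for the conditioning. Propagating an exponential tail through recursion (3), without conditioning, is a classical device of queueing theory [4]. The new point is this cancellation (Lemma 1).

*After the change.* In [1], the delay proof separates three cases according to the sign of $E_lZ_1(j,0)$, and combines Chernoff's bound with a generalized Wald inequality. The false isolation proof introduces an auxiliary CUSUM test and estimates its average run length as a function of the starting point.

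We instead bound $g_t(j)-g_t(l)$ by a maximum of random walks, one launched at each time, and keep track of their starting levels (Lemma 2). Viewing a CUSUM as such a family of walks goes back to Page and Lorden [5], [6]. Lemma 2 is a common refinement of [1, (13) and (25)]. Chernoff's bound applied to these walks gives Theorem 1, and Ville's inequality gives Theorem 2.

### C. Statistical Properties

We use the following condition, which holds for all sufficiently large $h_d$:

$$h_d\ge2,\qquad (K-1)\,h_d^2\,e^{-h_d/2}\le2(1-r). \tag{6}$$

The notation $A\lesssim B$ means $A\le(1+o(1))B$.

**Theorem 1:** Assume (1). For each $c\in(0,1)$ there is a finite constant $C$, depending only on $c$ and the distributions, such that the rule $(N_r,\nu_r)$ satisfies

$$\bar\tau_l\le c^{-2}D_l+C,\qquad 1\le l\le K-1, \tag{7}$$

whenever $h_d\ge h_i>0$ and (6) holds. Consequently, as $h_i\to\infty$ with $h_d\ge h_i$,

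$$\bar\tau_l\lesssim D_l,\qquad \bar\tau\lesssim\max\left(\frac{h_d}{\rho_d^*},\frac{h_i}{\rho_i^*}\right). \tag{8}$$

*Proof:* See Appendix II.

**Theorem 2:** Assume (1), (6), and $h_d\ge h_i>0$. For $1\le j\ne l\le K-1$, the rule $(N_r,\nu_r)$ satisfies

$$\sup_{t_0\ge1}\beta_{t_0}(j,l)\le e^{-h_i}\left(h_i+3+\frac r{1-r}\right). \tag{9}$$

Consequently, for all sufficiently large $h_i$ and all $h_d\ge h_i$,

$$\sup_{t_0\ge1}\beta_{t_0}(j,l)\le e^{-h_i}(D_l+h_i),\qquad \beta\le e^{-h_i}\left\{\max\left(\frac{h_d}{\rho_d^*},\frac{h_i}{\rho_i^*}\right)+h_i\right\}. \tag{10}$$

*Proof:* See Appendix III.

Relations (8) and (10) give the conclusions of Theorems 1 and 2 of [1], with the same constants and without the moment-generating function hypothesis made there. Bound (9) is stronger, since it is nonasymptotic and does not grow with $h_d$. The optimality corollary of [1] also uses a false alarm bound and a lower bound on the delay drawn from earlier papers. Those separate results are not revisited here.

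### D. Example

This example shows that (5) is not valid for all models and thresholds. Let $K=3$ and $h_d=h_i=1$, and let the observations take two values, with

$$p_0=(1/4,\,3/4),\qquad p_1=(3/4,\,1/4),\qquad p_2=(1/8,\,7/8).$$

If $X_1$ takes the first value, then $g_1(1)=\log3>1$ and $g_1(2)=0$, so the rule stops. Otherwise $g_1(1)=0$ and $g_1(2)=\log(7/6)<1$, so it continues. For $x=\log(7/6)$ we therefore have

$$\mathbf P_0(g_1(2)\ge x\mid N_r>1)=1>6/7=e^{-x}.$$

## IV. CONCLUSION

Both performance bounds of the vector CUSUM hold uniformly in the change time as soon as the Kullback–Leibler numbers are positive and finite. A small sacrifice in the tail exponent absorbs the conditioning and leaves the asymptotic constants unchanged. That step uses only the fact that an alarm requires some CUSUM statistic to be at least $h_d$. Lemma 1 therefore holds for every stopping time with this property, including the min-CUSUM.

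## APPENDIX I
## TWO LEMMAS

Throughout the appendixes we assume (1), (6), and $h_d\ge h_i>0$. Put $s=1-h_d^{-2}$, so that $3/4\le s<1$.

**Lemma 1:** For every $t\ge0$, we have $\mathbf P_0(N_r>t)>0$ and

$$\mathbf P_0(g_t(j)\ge x\mid N_r>t)\le e^{-sx}\qquad\text{for all } j \text{ and all } x\in\mathbb R. \tag{11}$$

*Proof:* Let $q=1-2(1-r)h_d^{-2}\in(0,1)$. The function $v\mapsto E_0e^{vZ_1(j,0)}$ is convex. For $j\ge1$, by (2), it is at most $r$ at $v=1/2$ and equals one at $v=1$. This and (6) give, respectively,

$$E_0e^{sZ_1(j,0)}\le q,\qquad (K-1)e^{-sh_d}\le1-q. \tag{12}$$

We use induction on $t$. The case $t=0$ is clear, and (11) is trivial when $x\le0$ or $j=0$. Suppose the lemma holds at time $t-1$, and let $x>0$ and $j\ge1$. By (3), $g_t(j)\ge x$ means $g_{t-1}(j)\ge x-Z_t(j,0)$. Since $X_t$ is independent of the past,

$$\mathbf P_0(g_t(j)\ge x\mid N_r>t-1)\le E_0e^{-s(x-Z_t(j,0))}\le qe^{-sx}. \tag{13}$$

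An alarm at time $t$ requires $g_t(j)\ge h_d$ for some $j\ge1$. Thus (13) with $x=h_d$, together with (12), gives

$$\mathbf P_0(N_r>t\mid N_r>t-1)\ge1-(K-1)e^{-sh_d}\ge q. \tag{14}$$

Hence $\mathbf P_0(N_r>t)>0$. The left side of (11) is at most the ratio of the left sides of (13) and (14), and so is at most $e^{-sx}$. ∎

Now fix $t_0\ge1$ and $l\ge1$, and count time from the change:

$$T=N_r-t_0+1,\qquad G_n(j)=g_{t_0-1+n}(j),\qquad S_{k,n}(j,j')=\sum_{m=k+1}^nZ_{t_0-1+m}(j,j').$$

Empty sums are zero. For a given $j\ne l$, $0\le j\le K-1$, define the starting levels

$$a_0=G_0(j),\qquad a_k=-G_k(l)\quad(k\ge1).$$

**Lemma 2:** For all $n\ge0$,

$$G_n(j)-G_n(l)\le\max_{0\le k\le n}\{a_k+S_{k,n}(j,l)\}. \tag{15}$$

Moreover,

$$a_k\le\min\{0,\,S_{0,k}(0,l)\},\qquad k\ge1. \tag{16}$$

*Proof:* Iterating (3) shows that $G_n(j)$ is the largest of $G_0(j)+S_{0,n}(j,0)$ and the sums $S_{k,n}(j,0)$, $1\le k\le n$. It also shows that

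$$G_n(l)\ge G_k(l)+S_{k,n}(l,0),\qquad 0\le k\le n.$$

Subtracting at the maximizing index $k$, and using $G_0(l)\ge0$ if $k=0$, gives (15). The inequalities $G_k(l)\ge0$ and $G_k(l)\ge S_{0,k}(l,0)$ give (16). ∎

In the remaining appendixes, $\mathbf P$ and $E$ refer to $\mathbf P_{t_0}^l(\,\cdot\mid N_r\ge t_0)$. The conditioning event depends only on $X_1,\dots,X_{t_0-1}$. Under $\mathbf P$, the observations from $t_0$ on are therefore i.i.d. with law $P_l$ and independent of the earlier ones. In particular, $a_k$ is independent of the walk $(S_{k,n}(j,l))_{n\ge k}$. Lemma 1 at time $t_0-1$ gives

$$\mathbf P(a_0\ge x)\le e^{-sx}. \tag{17}$$

## APPENDIX II
## PROOF OF THEOREM 1

For $j\ne l$, including $j=0$, put $m_j=\min(\rho_{l,0},\rho_{l,j})$. Since $h_i\le h_d$, the definition of $D_l$ gives $h_{l,j}\le m_jD_l$.

For $0<u\le1$ we have $z\le(e^{uz}-1)/u\le e^z-1$. By (1), (2), and dominated convergence,

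$$E_le^{uZ_1(j,l)}=1-u\rho_{l,j}+o(u)\qquad\text{as } u\downarrow0.$$

We can thus fix $u\in(0,1/4]$, depending only on $c$ and the distributions, such that

$$E_le^{uZ_1(j,l)}\le e^{-uc\rho_{l,j}}\qquad\text{for all } j\ne l.$$

By (17), $Ee^{ua_0}\le s/(s-u)\le2$. By (16), $Ee^{ua_k}\le e^{-uck\rho_{l,0}}$ for $k\ge1$. Independence now yields

$$Ee^{u(a_k+S_{k,n}(j,l))}\le2e^{-ucnm_j},\qquad 0\le k\le n. \tag{18}$$

If $T>n\ge1$, then (4) shows that $G_n(j)-G_n(l)>-h_{l,j}\ge-m_jD_l$ for some $j\ne l$. By (15), the union bound, Markov's inequality, and (18),

$$\mathbf P(T>n)\le2(n+1)\sum_{j\ne l}e^{-um_j(cn-D_l)}.$$

For $n\ge c^{-2}D_l$ we have $cn-D_l\ge c(1-c)n$. Bounding the probabilities for smaller $n$ by one, we obtain

$$ET=\sum_{n\ge0}\mathbf P(T>n)\le c^{-2}D_l+1+2\sum_{j\ne l}\sum_{n\ge0}(n+1)e^{-uc(1-c)m_jn}.$$

The series converges and depends on neither $t_0$ nor the thresholds. This proves (7). Since $D_l\to\infty$ as $h_i\to\infty$, and $c$ can be taken arbitrarily close to one, (8) follows. ∎

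## APPENDIX III
## PROOF OF THEOREM 2

Ville's inequality [7] states that a nonnegative martingale $(M_n)$ starting at one satisfies $\mathbf P(\sup_nM_n\ge b)\le1/b$ for every $b>0$. By (2), the process $(e^{S_{k,n}(j,l)})_{n\ge k}$ is such a martingale for each $k$. It is also independent of $a_k$.

The decision $\nu_r=j$ requires $G_n(j)-G_n(l)\ge h_i$ for some $n$. By (15), the union bound, and Ville's inequality,

$$\beta_{t_0}(j,l)\le\sum_{k\ge0}\mathbf P\Bigl(\sup_{n\ge k}S_{k,n}(j,l)\ge h_i-a_k\Bigr)\le e^{-h_i}\sum_{k\ge0}E\min(e^{h_i},e^{a_k}). \tag{19}$$

For $k=0$, (17) gives

$$E\min(e^{h_i},e^{a_0})=1+\int_0^{h_i}e^x\,\mathbf P(a_0\ge x)\,dx\le1+h_ie^{h_i/h_d^2}\le h_i+3.$$

The last step uses $h_i\le h_d$, $h_d\ge2$, and $e^y\le1+2y$ on $[0,1]$.

For $k\ge1$, (16) gives $a_k\le\frac12S_{0,k}(0,l)$, so

$$Ee^{a_k}\le\left(\int\sqrt{p_0p_l}\,d\mu\right)^k\le r^k.$$

Summing these bounds in (19) proves (9). Finally, $D_l\ge h_i/\rho_{l,0}$ exceeds $3+r/(1-r)$ for all large $h_i$, which proves (10). ∎
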